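\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}

\def \R {\mathbb{R}}
\def \A {\mathcal{A}}
\def \F {\mathcal{F}}
\def \P {\mathcal{P}}
\def \Ah {\widehat{A}}
\def \At {\widetilde{A}}
\def \eps {\varepsilon}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{The Sample Complexity of Relative Error Matrix Completion\\ in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask in which norms a full-rank matrix can be completed with a \emph{relative} error bound, that is, with an error at most a constant times that of its best rank-$r$ approximation. We answer the question for every Schatten $q$-norm, up to logarithmic factors. For an $n\times n$ matrix whose top $r$ singular vectors are incoherent, the number of random entries that is necessary and sufficient is $\min(nr^{2/q},\,n^{2-q/2}r^{q/2})$ when $1\le q\le 2$, and $n^{2-2/q}r^{2/q}$ when $q\ge 2$. Thus the Frobenius norm is the only Schatten norm in which a relative bound is always as cheap as exact low-rank recovery. In particular, a relative bound in the nuclear norm, which holds with $O(nr)$ Gaussian measurements, requires about $nr^2$ entries for $r\le n^{1/3}$, whatever the algorithm. The upper bounds assume nothing about the singular values or the residual.
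\end{abstract}

\section{Introduction}
In matrix completion, we see the entries of an unknown matrix $A\in\R^{m\times n}$, $m\le n$, on a random set $\Omega$, and have to fill in the rest. If $A$ has low rank and incoherent singular vectors, and $\Omega$ is large enough, then $A$ is the solution of the nuclear norm minimization problem \citep{CR09}
\begin{equation}\label{eqn:nnm}
\min_B\ \|B\|_1 \quad \text{s.t.}\quad B_{ij}=A_{ij}\ \ \forall (i,j)\in\Omega .
\end{equation}
Here and below, $\|\cdot\|_q$ is the Schatten $q$-norm, the $\ell_q$ norm of the singular values. For a matrix of full rank, the natural benchmark is its best rank-$r$ approximation $A_r$. \citet{ZYJZ15} showed that the regularized version of (\ref{eqn:nnm}) has Frobenius error at most a multiple of $\|A-A_r\|_F$. A bound of this kind contains exact recovery as a special case, and improves as the spectrum decays faster.

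The same matrix $A_r$ is a best rank-$r$ approximation in every Schatten norm. It is therefore natural to ask for an estimate $\Ah$ with
\begin{equation}\label{eqn:rel}
\|\Ah-A\|_q\le K\,\|A-A_r\|_q .
\end{equation}
(Measuring the distance to $A_r$ instead of $A$ changes $K$ by at most one.) \emph{For which $q$ can (\ref{eqn:rel}) hold with a constant $K$, and how many entries does it take?} Compressive sensing suggests that $q=1$ should be the easiest case. For vectors, the $\ell_1$ bound holds uniformly from few measurements, while the $\ell_2$ bound holds only in probability \citep{CDD09}. For matrices, $O(nr)$ Gaussian measurements give (\ref{eqn:rel}) with $q=1$ for all $A$ at once \citep{CP11,OMFH11}.

We show that sampled entries behave differently. Our main findings are the following, where logarithms are ignored and the first two items are stated for square matrices of bounded coherence.
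\begin{compactitem}
\item A constant factor in the nuclear norm needs $\min(nr^2,n^{3/2}r^{1/2})$ entries. The obstruction is information-theoretic, and is already present for matrices of rank $r+O(\log n)$ observed without noise.
\item We find the sample complexity of (\ref{eqn:rel}) for all $1\le q\le\infty$. It is $nr$ at $q=2$. For $r=n^{\alpha}$ with $0<\alpha<1$, it is polynomially larger at every other $q$.
\item When there are too few entries for a constant factor, we find the best possible $K$ for all $q\ge2$, and for $q<2$ as long as $r\le mn/|\Omega|$.
\end{compactitem}

\medskip
\noindent\textbf{Notations} We write $\|X\|_F=\|X\|_2$, and $\|X\|=\|X\|_\infty$ is the spectral norm. For a vector $a$, $\|a\|_t$ is its $\ell_t$ norm and $D_a$ is the diagonal matrix with diagonal $a$. We denote by $\row_t(X)$ the $\ell_t$ norm of the vector of Euclidean row norms of $X$. The map $\P_S$ sets the entries outside $S$ to zero. The letters $c$ and $C$ denote positive absolute constants, which do not depend on $q$ and may change from line to line. Throughout, $n\ge3$.

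\section{Related Work}
We recall the results closest to ours.

\subsection{Low-rank Matrix Completion}
Exact recovery was established by \citet{CR09} and sharpened by \citet{CT10} and \citet{Gross11}, among others. \citet{Chen15} showed that $O(\mu_0nr\log^2n)$ entries suffice, where $\mu_0$ is the coherence of the singular spaces. Recently, \citet{Hariri26} and \citet{Yan26} reduced this to $O(\mu_0nr\log n)$, which matches the lower bound of \citet{CT10}. These results are the case $A=A_r$ of (\ref{eqn:rel}), in which the norm plays no role.

\subsection{Full-rank Matrix Completion}
Write $p=|\Omega|/(mn)$. The relative bounds that we know of for uniformly sampled entries are in the Frobenius norm. The bound of \citet{CP10} loses a factor that is polynomial in the dimension. Up to logarithms, \citet{ZYJZ15} obtain $K=\sqrt r/p$, and $K=\sqrt{r/p}$ if the residual is not spiky. They also point out that the known lower bounds vanish when there is no observation noise. \citet{KLLST23} give a fast algorithm with $K=r^{1.5+o(1)}$ from about $nr^{2+o(1)}$ entries.

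Other guarantees are not proportional to $A-A_r$. They depend on an entrywise bound and a noise level \citep{KLT11,NW12}, as do the spectral norm rates of \citet{Lounici11}, or on $\|A\|_F$ \citep{XY21}. Relative error approximation in Schatten norms has been studied when the whole matrix, or its products with vectors, can be accessed \citep{LW20,BCW22}. We are not aware of an earlier study of (\ref{eqn:rel}) for sampled entries and $q\neq2$.

\section{Our Results}
We state the lower and upper bounds, and then compare them with each other and with earlier work.

\subsection{Theoretical Guarantees}
Each entry belongs to $\Omega$ independently with probability $p$, so the expected sample size is $pmn$. Fix $r$ and $1\le\mu_0\le m/r$. Let $\A$ be the set of matrices that have a best rank-$r$ approximation with singular value decomposition $A_r=U\Sigma V^\top$, where the squared row norms of $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ are at most $\mu_0r/m$ and $\mu_0r/n$, respectively. The matrix $A\in\A$ is fixed before $\Omega$ is drawn. An \emph{estimator} is a measurable, possibly randomized, function of $\Omega$ and the observed entries. It may use $m,n,r,\mu_0,p$ and $q$. Define
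\[
\nu=\frac{\mu_0r}{m},\qquad
\Psi_q(p)=\begin{cases}
\sqrt{\nu/p}\ \min(r,1/p)^{1/q-1/2}, & 1\le q\le2,\\[2pt]
\nu^{1/q}/\sqrt p, & 2\le q\le\infty .
\end{cases}
\]

\subsubsection{General Results}
We begin with a lower bound that applies to every estimator.

\begin{thm}\label{thm:lower}
Let $\mu_0\ge3$ and $0<p\le1$. Suppose that an estimator satisfies (\ref{eqn:rel}) with probability at least $1/2$ for every $A\in\A$. Then
\[
K+1\ge c\,\Psi_q(p)\quad\text{if } q\ge2,\qquad\quad
K+1\ge \frac{c\,\Psi_q(p)}{(\log n)^{1/q-1/2}}\quad\text{if } q<2 .
\]
\end{thm}

The mechanism for $q=1$ and $r\le 1/p$ is as follows. Take a residual $N$ of very small rank that is supported on $r$ columns. These columns are observed in mostly different rows, so $N$ looks like independent noise. It perturbs the $r$ coefficients of each of the $r$ columns independently. The resulting error has Frobenius norm only about $\sqrt{\nu/p}\,\|N\|_F$, but it is spread over $r$ singular values, whereas $N$ is not.

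Next we give an upper bound that holds within logarithmic factors of the threshold for exact recovery.

\begin{thm}\label{thm:upper}
Assume $p\ge C\nu\log^3n$. Let $\gamma_q=\nu^{1/q}$ for $q\ge2$, and $\gamma_q=\sqrt\nu\,r^{1/q-1/2}$ for $q<2$. There is an estimator such that for every $A\in\A$, with probability at least $1-n^{-2}$,
\[
\|\Ah-A\|_q\le\Big(3+C\gamma_q\sqrt{\log^3(n)/p}\Big)\|A-A_r\|_q .
\]
It is obtained by solving $O(\log n)$ convex programs of polynomial size.
\end{thm}

The estimator does not need to know the size of the residual. If an output of rank $r$ is wanted, truncating $\Ah$ changes a factor $K$ into at most $2K+1$.

\subsubsection{A Tighter Result for Large Rank}
For $q<2$ and $r>1/p$, the two theorems above do not match. The reason is that a residual of small rank can itself be learned, unless it is concentrated on about $1/p$ rows or columns. An estimator that exploits this does better.

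\begin{thm}\label{thm:large}
Let $1\le q<2$ and $p\ge C\nu^{q/2}\log^3n$. There is an estimator such that for every $A\in\A$, with probability at least $1-n^{-2}$, $\|\Ah-A\|_q\le5\|A-A_r\|_q$.
\end{thm}

This estimator solves nonconvex problems, and we make no claim about its running time. Together, the three theorems answer our question.

\begin{cor}\label{cor:main}
Define
\[
p_q=\min\big(\nu r^{2/q-1},\,\nu^{q/2}\big)\quad\text{for } 1\le q\le2,\qquad\quad p_q=\nu^{2/q}\quad\text{for } 2\le q\le\infty .
\]
If $p\ge Cp_q\log^3n$, some estimator satisfies (\ref{eqn:rel}) on $\A$ with $K=5$ and probability at least $1-n^{-2}$. Conversely, if $\mu_0\ge3$ and some estimator satisfies (\ref{eqn:rel}) on $\A$ with probability at least $1/2$, then
\[
p\ge \frac{c\,p_q}{(K+1)^2\log n}.
\]
\end{cor}
\begin{proof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:large}, because $p_q\ge\nu$. For the second, note that $\Psi_q(p_q)=1$ and that $\sqrt p\,\Psi_q(p)$ is nonincreasing. Hence $\Psi_q(p)\ge\sqrt{p_q/p}$ for $p\le p_q$, and Theorem~\ref{thm:lower} applies.
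\end{proof}

\subsection{Comparisons}
In this subsection we drop logarithmic factors. For $m=n$ and constant $\mu_0\ge 3$, Corollary~\ref{cor:main} gives the following sample sizes for a constant factor.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
nuclear & $1<q<2$ & Frobenius & $2<q<\infty$ & spectral\\ \hline
$\min(nr^2,n^{3/2}r^{1/2})$ & $\min(nr^{2/q},n^{2-q/2}r^{q/2})$ & $nr$ & $n^{2-2/q}r^{2/q}$ & $n^2$
\end{tabular}
\end{center}
So, among Schatten norms, the one used by \citet{ZYJZ15} is the only one that admits a constant factor from $nr$ entries at all ranks. For $q=1$, entries cost $\min(r,\sqrt{n/r})$ times more than Gaussian measurements, although the two cost the same for exact recovery.

For $p\ge C\nu\log^3n$, Theorems~\ref{thm:lower} and~\ref{thm:upper} also show that the best value of $1+K$ is of order $1+\Psi_q(p)$ whenever $q\ge2$ or $r\le1/p$. For example, the best possible bound in the spectral norm is $\sigma_{r+1}(A)/\sqrt p$, with no further dependence on the rank or the coherence.

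At $q=2$, Theorem~\ref{thm:upper} gives a constant factor from $\mu_0nr$ entries. This improves on the factors of \citet{ZYJZ15} and \citet{KLLST23}, but their methods are much cheaper to run. Our upper bounds concern a different estimator, and do not show that nuclear norm regularization attains these rates.

\section{Analysis}
Several ingredients are borrowed. Correcting a residual with fresh samples is the idea of the golfing scheme \citep{Gross11}, and trimming before a spectral step goes back to \citet{KMO10}. Our row and column weights are modeled on the noncommutative Khintchine inequalities \citep{LPP91}. Their largest values were used for completion by \citet{Chen15}. Factoring a sparse random matrix through a diagonal one is in the spirit of Grothendieck--Pietsch factorization \citep[see][]{LLV17}. The set $\F$ below is the Fantope \citep[see][]{VCLR13} with a constraint on the diagonal, and the block subspaces in the lower bound come from \citet{CT10}.

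\subsection{Sketch of the Proof}
Let $\ell=\lceil C_0\log n\rceil$ for a large constant $C_0$. The lower bound is proved separately in Section~\ref{sec:lower}. For the upper bounds, write $A=M+N$ with $M=A_r=U\Sigma V^\top$, and put $\eps=\|N\|_q$. By appending zero rows, whose samples we can simulate, we may assume that $A$ is $n\times n$. All rows of $U$ and $V$ then have norm at most $\sqrt\nu$, where $\nu$ keeps its original value.

Let $J=\lceil\log_2(26n^3)\rceil$. The set $\Omega$ has the law of a union of $6J+5$ independent Bernoulli \emph{batches} of rate $p_0\ge p/(6J+5)$, and we draw such batches from their conditional law given $\Omega$. Under the hypothesis of either upper bound, $p_0\ge C\nu\ell^2$ with $C$ as large as we wish, and $n$ is large. We write ``w.h.p.''\ for an event whose probability, given the earlier batches, is at least $1-Cn^{-10}$. We use $O(\log n)$ such events.

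The estimator maintains a rough guess $B$ of $A$, whose role is to reduce the sampling error. The first guess is polynomially close.

\begin{thm}\label{thm:start}
Let $B_0$ solve (\ref{eqn:nnm}) on the first batch. With probability at least $1-n^{-3}$, we have $\|A-B_0\|_F\le13n^2\|N\|$.
\end{thm}

We need three definitions, for an exponent $1\le t\le\infty$ and $\bar t=\max(t,2)$.
\begin{compactitem}
\item A matrix $Q$ with $n$ rows and at most $n$ columns is \emph{spread} if $\|Q\|\le1$ and its rows have norm at most $\sqrt\nu$.
\item A pair $(a,b)$ of nonnegative vectors \emph{dominates} $E$ if $E_{ij}=F_{ij}\max(a_i,b_j)$, where all rows and columns of $F$ have norm at most one. The row and column norms of $E$ form such a pair. For $t\ge2$, let $w_t(E)=\row_t(E)+\row_t(E^\top)$. For $t<2$, let $w_t(E)$ be the minimum of $\|a\|_t+\|b\|_t$ over dominating pairs.
\item $\phi_t(G)$ is the minimum of $\|a\|_t+\|b\|_t$ over all representations $G=D_aZ_1+Z_2D_b$ with $a,b\ge0$ and $\|Z_1\|,\|Z_2\|\le1$.
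\end{compactitem}
Since $w_t(E)\le2n\|E\|_F$, Theorem~\ref{thm:start} gives
\begin{equation}\label{eqn:start}
2^{-J}w_t(A-B_0)\le\|N\| .
\end{equation}

A \emph{probe at $B$} is computed from two fresh batches. Let $E=A-B$. Let $\tau_i$ be the $\ell$-th largest $|E_{ij}|$ seen in row $i$ of the first batch, or zero if fewer than $\ell$ entries are seen. Define $\tau'_j$ for column $j$ in the same way. Call $(i,j)$ \emph{kept} if $|E_{ij}|\le\max(\tau_i,\tau'_j)$, and let $E^\circ$ be the restriction of $E$ to the kept positions. With $\Omega'$ denoting the second batch, the probe is
\[
\At=B+p_0^{-1}\P_{\Omega'}(E^\circ).
\]

\begin{thm}\label{thm:probe}
Fix $B$ and a spread matrix $Q$. Let $\At$ be a probe at $B$, and $G=\At-A$. Put $\Lambda=C_1\ell/\sqrt{p_0}$ for a large constant $C_1$, and $\rho=\Lambda w_t(A-B)$. Then w.h.p.
\[
\text{\rm(i)}\ \ \phi_t(G)\le\rho,\qquad
\text{\rm(ii)}\ \ \|GQ\|_t\le\nu^{1/\bar t}\rho,\qquad
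\text{\rm(iii)}\ \ \row_t(GQ)\le\sqrt\nu\rho\ \text{ if } t\ge2 .
\]
The same holds for $G^\top$.
\end{thm}

Now suppose that $t=q$ or $q<t=2$, and set
\[
\gamma=\nu^{1/\bar t}r^{1/q-1/t},\qquad \F=\{P:\ 0\preceq P\preceq I,\ \tr P\le r,\ \max\nolimits_iP_{ii}\le\nu\}.
\]
A \emph{fit at $B$} uses two probes $\At_1,\At_2$ at $B$. Obtain $P$ from a minimizer of
\begin{equation}\label{eqn:fit}
\min_{P\in\F,\ \Gamma\in\R^{n\times n}}\ \|(I-P)\At_1-\Gamma\|_q+\gamma\,\phi_t(\Gamma),
\end{equation}
obtain $P'$ from $\At_1^\top$ in the same way, and return
\[
X=\At_2-(I-P)\At_2(I-P').
\]

\begin{thm}\label{thm:fit}
With $\rho$ as in Theorem~\ref{thm:probe}, w.h.p.\ $\|X-A\|_q\le3\eps+6\gamma\rho$.
\end{thm}

It then remains to find a guess for which $w_t(A-B)$ is small. We do this in $J$ rounds, each of which halves $w_t(A-B)$ up to an additive term. Theorems~\ref{thm:upper} and~\ref{thm:large} use different rules for updating $B$.

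\subsection{Properties of Spread Matrices}
A spread matrix stays spread when it is multiplied on the right by a contraction. Hence $P^{1/2}$, $P$ and $PU$ are spread for every $P\in\F$. Also, $U$ and $V$ are spread, and $UU^\top,VV^\top\in\F$.

\begin{lemma}\label{lem:spread}
Let $Q$ be spread.
\begin{compactenum}[\rm(a)]
\item $\|D_aQ\|_t\le\nu^{1/\bar t}\|a\|_t$ for every $a\ge0$.
\item If $t\ge2$, then $\row_t(Y)\le\|Y\|_t$ and $\row_t(QY)\le\nu^{1/2-1/t}\|Y\|_t$.
\item Suppose that the rows of $Z$ have norm at most one, and that each row and column of $Z$ has at most $s$ nonzero entries. Then $\|Z\|\le\sqrt s$, and $ZQ/\sqrt s$ is spread.
\end{compactenum}
\end{lemma}
\begin{proof}
The case $t=\infty$ follows by taking limits.

(a) For $t\le2$, Jensen's inequality applied to the diagonal entries of $(YY^\top)^{t/2}$ gives $\|Y\|_t\le\row_t(Y)$, and we take $Y=D_aQ$. For $t\ge2$ and a unit vector $x$, we have $\sum_i(Qx)_i^2\le1$, so $\|D_aQx\|_2^t\le\sum_ia_i^t(Qx)_i^2$. Summing over a basis of right singular vectors of $D_aQ$ gives $\|D_aQ\|_t^t\le\nu\|a\|_t^t$.

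(b) For each row $x^\top$ of $Q$, Jensen's inequality gives $\|Y^\top x\|_2^t\le\|x\|_2^{t-2}\,x^\top(YY^\top)^{t/2}x$. The sum over the rows is at most $\nu^{t/2-1}\|Y\|_t^t$, because $Q^\top Q\preceq I$. The first inequality is the case $Q=I$, $\nu=1$.

(c) By Cauchy--Schwarz, $\|Z^\top x\|_2^2\le s\sum_{i,j}Z_{ij}^2x_i^2\le s\|x\|_2^2$. Row $i$ of $ZQ$ has norm at most $\sqrt\nu\sum_j|Z_{ij}|\le\sqrt{\nu s}$.
\end{proof}

We record three facts about $\phi_t$. First, if $Q$ and $Q'$ are spread and have $r$ columns, then Lemma~\ref{lem:spread}(a) and H\"older's inequality give
\begin{equation}\label{eqn:test}
\|Q^\top\Gamma Q'\|_q\le r^{1/q-1/t}\|Q^\top\Gamma Q'\|_t\le\gamma\,\phi_t(\Gamma).
\end{equation}
Second, for contractions $Z,Z'$ we can write $D_aZ+D_{a'}Z'=D_{a+a'}Z''$ with $\|Z''\|\le2$. Therefore
\begin{equation}\label{eqn:quasi}
\phi_t(G+G')\le2\phi_t(G)+2\phi_t(G').
\end{equation}
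Third, $\phi_t$ is a norm when $t\ge2$, so (\ref{eqn:fit}) is then a convex program. Indeed, the least $\|a\|_t^2$ with $G=D_aZ$ and $\|Z\|\le1$ equals $\min\{\|v\|_{t/2}:GG^\top\preceq D_v\}$. This function of $G$ is convex and homogeneous of degree two, so its square root is a norm. The function $\phi_t$ is the infimal convolution of this norm and its transposed version.

\subsection{Proof of Theorem~\ref{thm:start}}
Let $\P_{T^\perp}(Z)=(I-UU^\top)Z(I-VV^\top)$ and $\P_T(Z)=Z-\P_{T^\perp}(Z)$. We use the following result of \citet[Lemma~5, display~(5) and the proof of Lemma~4]{Yan26}, applied to the matrix $UV^\top$. If $S$ is the set of positions hit by at least $C\nu n^2\log(2n)$ independent uniform draws, then with probability at least $1-n^{-3}/2$:
\begin{compactitem}
\item some $Y$ supported on $S$ has $\P_T(Y)=UV^\top$ and $\|\P_{T^\perp}(Y)\|\le1/2$;
\item $\|\P_T(Z)\|_F\le\sqrt2\,n\|\P_S\P_T(Z)\|_F$ for all $Z$.
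\end{compactitem}
The second item is a weak form of their Lemma~5. If $p_0=1$ there is nothing to prove. Otherwise the first batch is the set $S$ hit by a Poisson number of uniform draws with mean at least $p_0n^2$, so it has both properties with probability at least $1-n^{-3}$.

Let $H=B_0-M$. Then $\P_S(H)=\P_S(N)$, and so $\langle Y,H\rangle=\langle Y,N\rangle\ge-\|N\|_1$, since $\|Y\|\le1$. As $A$ is feasible for (\ref{eqn:nnm}),
\[
\|M\|_1+\|N\|_1\ge\|B_0\|_1\ge\langle UV^\top,B_0\rangle+\|\P_{T^\perp}(H)\|_1
\ge\|M\|_1+\langle Y,H\rangle+\tfrac12\|\P_{T^\perp}(H)\|_1 .
\]
Thus $\|\P_{T^\perp}(H)\|_1\le4\|N\|_1$, and $\|\P_T(H)\|_F\le\sqrt2\,n\|N-\P_{T^\perp}(H)\|_F\le5\sqrt2\,n\|N\|_1$. Hence $\|A-B_0\|_F=\|N-H\|_F\le13n\|N\|_1\le13n^2\|N\|$. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}
Let $w=w_t(E)$ and $\kappa=\sqrt{2p_0/\ell}$. Let $(a,b)$ be a dominating pair with $\|a\|_t+\|b\|_t=w$, and let $F$ be the associated matrix. For $t\ge2$ we take the row and column norms. Write $\mathcal{E}(Z)=p_0^{-1}\P_{\Omega'}(Z)-Z$.

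\subsubsection{The Thresholds}
Order the entries of row $i$ of $E$ by decreasing magnitude. By Chernoff's bound, w.h.p.\ the first batch contains at least $\ell$ of the first $\lceil2\ell/p_0\rceil$ entries, if the row is that long, and fewer than $\ell$ of the first $\lfloor\ell/(2p_0)\rfloor$. So at most $2\ell/p_0$ entries of the row exceed $\tau_i$, and $\tau_i$ is at most $\kappa$ times the norm of the row. We condition on a first batch for which this holds in all rows and columns.

Partition the positions into three sets. The set $S_0$ contains those that are not kept, $S_1$ the kept ones with $|F_{ij}|\le\kappa$, and $S_2$ the other kept ones. Each row and column has at most $2\ell/p_0$ positions in $S_0$, and at most $\kappa^{-2}=\ell/(2p_0)$ in $S_2$. If $t\ge2$, the bound on the thresholds shows that $S_2$ is empty. In all cases the rows and columns of $E$ have norm at most $w$, so every kept entry has magnitude at most $\kappa w$. We have
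\begin{equation}\label{eqn:three}
G=\mathcal{E}(\P_{S_1}E)-\P_{S_0\cup S_2}(E)+p_0^{-1}\P_{\Omega'\cap S_2}(E).
\end{equation}

\subsubsection{Parts (i) and (ii)}
Say that a matrix has \emph{cost} $\beta$ if, for some $u\ge0$ with $\|u\|_t\le\beta$ and some $\|Z\|\le1$, it equals $ZD_u$, or it equals $D_uZ$ and $ZQ$ is spread. By Lemma~\ref{lem:spread}(a), such a matrix satisfies (i) and (ii) with $\beta$ in place of $\rho$. Split each term of (\ref{eqn:three}) according to whether $a_i\ge b_j$ or $a_i<b_j$. By (\ref{eqn:quasi}), it suffices to show that each of the six pieces has cost $C\ell w/\sqrt{p_0}$. We treat the positions with $a_i\ge b_j$, and in the next three paragraphs we restrict $E$ and $F$ to them, so that $E=D_aF$. The transposed argument puts the other three pieces in the form $ZD_u$.

The first piece is $D_aZ$ with $Z=\mathcal{E}(\P_{S_1}F)$. The entries of $Z$ are independent, centered and bounded by $\kappa/p_0=\sqrt{2/(p_0\ell)}$. Their variances sum to at most $1/p_0$ in each row and column. Similarly, a row of $ZQ$ is a sum of independent centered vectors of norm at most $\sqrt{2\nu/(p_0\ell)}$, with total variance at most $\nu/p_0$. By the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp12}, w.h.p.
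\begin{equation}\label{eqn:bern}
\|Z\|\le C\sqrt{\ell/p_0},\qquad \row_\infty(ZQ)\le C\sqrt{\nu\ell/p_0}.
\end{equation}
So this piece has cost $C\sqrt{\ell/p_0}\,w$.

The second piece is $-D_a\P_{S_0\cup S_2}(F)$. By Lemma~\ref{lem:spread}(c), it has cost $\sqrt{3\ell/p_0}\,w$.

The third piece, $Y=p_0^{-1}\P_{\Omega'\cap S_2}(E)$, occurs only for $t<2$. By Chernoff's bound, w.h.p.\ it has at most $\ell$ nonzero entries in each row and column. After normalizing its rows, Lemma~\ref{lem:spread}(c) shows that it has cost $\sqrt\ell\,\row_t(Y)$. Now $\row_t(Y)^t\le\sum_{i,j}|Y_{ij}|^t$. With $\delta=(w/\sqrt{p_0\ell})^t$, this is a sum of independent terms in $[0,2\delta]$. By H\"older's inequality in each row, its mean is
\[
p_0^{1-t}\sum_{(i,j)\in S_2}|E_{ij}|^t\le p_0^{1-t}(\ell/p_0)^{1-t/2}\sum_ia_i^t\le\ell\delta .
\]
So w.h.p.\ the sum is at most $C\ell\delta$, and the cost is at most $C\ell^{1/t}w/\sqrt{p_0}\le C\ell w/\sqrt{p_0}$.

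\subsubsection{Part (iii)}
Here $E$ is again the whole matrix, $a_i$ is the norm of its $i$-th row, and $E^\circ=\P_{S_1}(E)$. Let $E'$ consist of the kept entries with $|E_{ij}|\le\kappa a_i$. Then
\[
G=\mathcal{E}(E')-(E-E')+p_0^{-1}\P_{\Omega'}(E^\circ-E').
\]
As in (\ref{eqn:bern}), w.h.p.\ row $i$ of $\mathcal{E}(E')Q$ has norm at most $C\sqrt{\nu\ell/p_0}\,a_i$ for all $i$. The same bound holds for $(E-E')Q$, since $E-E'$ has at most $3\ell/p_0$ nonzero entries per row. The matrix $E^\circ-E'$ has at most $\ell/(2p_0)$ nonzero entries per row, and w.h.p.\ at most $\ell$ of them are sampled. Hence the last term contributes at most
\[
\sqrt{\nu\ell}\,\row_t\big(p_0^{-1}\P_{\Omega'}E^\circ\big)\le\sqrt{\nu\ell}\,\big(\|a\|_t+\|\mathcal{E}(E^\circ)\|_t\big)\le C\sqrt\nu\,\ell w/\sqrt{p_0}.
\]
We used Lemma~\ref{lem:spread}(b), and the fact that $\mathcal{E}(E^\circ)$ is a sum of two pieces of cost $C\sqrt{\ell/p_0}\,w$. This proves (iii). The probe is symmetric under transposition, which gives the claims for $G^\top$. \qed

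\subsection{Proof of Theorem~\ref{thm:fit}}
Let $G_k=\At_k-A$. By Theorem~\ref{thm:probe}(i), $G_1=D_aZ_1+Z_2D_b$ with contractions $Z_1,Z_2$ and $\|a\|_t+\|b\|_t\le\rho$. In (\ref{eqn:fit}), try the pair $UU^\top$ and $\Gamma=D_aZ_1+(I-UU^\top)Z_2D_b$. Then $\phi_t(\Gamma)\le\rho$ and
\[
(I-UU^\top)\At_1-\Gamma=(I-UU^\top)N-UU^\top D_aZ_1 .
\]
The last term has rank at most $r$, so its $q$-norm is at most $\gamma\rho$ by Lemma~\ref{lem:spread}(a). The optimal value is therefore at most $\eps+2\gamma\rho$. By (\ref{eqn:test}), the minimizer $P$ satisfies
\[
\|U^\top(I-P)\At_1V\|_q\le\eps+2\gamma\rho,\qquad
\|U^\top(I-P)(N+G_1)V\|_q\le\eps+2\gamma\rho .
\]
For the second inequality we applied (\ref{eqn:test}) with $Q=U$ and with $Q=PU$. This is allowed although $P$ depends on $G_1$, because (\ref{eqn:test}) is deterministic.

Put $W=(U^\top(I-P)U)^{1/2}$ and $W'=(V^\top(I-P')V)^{1/2}$. Subtracting the two matrices above gives $\|W^2\Sigma\|_q\le2\eps+4\gamma\rho$, and the same bound holds for $\|\Sigma W'^2\|_q$. The arithmetic--geometric mean inequality of \citet{BD93} states that $2\|W\Sigma W'\|_q\le\|W^2\Sigma+\Sigma W'^2\|_q$ for positive semidefinite $W,W'$. Since $U^\top(I-P)^2U\preceq W^2$, we have $(I-P)U=OW$ for a contraction $O$, and similarly for $(I-P')V$. Therefore
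\[
\|(I-P)M(I-P')\|_q\le\|W\Sigma W'\|_q\le2\eps+4\gamma\rho .
\]
Finally,
\begin{equation}\label{eqn:expand}
X-A=-(I-P)(M+N)(I-P')+PG_2(I-P')+G_2P'.
\end{equation}
Given $B$, the second probe is independent of $P$ and $P'$. Let $1/s=1/q-1/t$. Since $s\ge2$, we have $\|P'^{1/2}\|_s\le r^{1/s}$. By H\"older's inequality and Theorem~\ref{thm:probe}(ii),
\[
\|G_2P'\|_q\le\|G_2P'^{1/2}\|_t\,\|P'^{1/2}\|_s\le\gamma\rho,
\]
and likewise $\|PG_2\|_q\le\gamma\rho$. Adding the bounds gives $3\eps+6\gamma\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
First let $q\ge2$ and $t=q$, so that $\gamma=\nu^{1/q}$. Given $B$, compute a fit $X$ at $B$. Let $R$ and $R'$ minimize $\|(I-R)X\|_q$ and $\|X(I-R')\|_q$ over $\F$. Take a third probe $\At_3=A+G_3$ at $B$, and update $B$ to
\[
B_+=\At_3-(I-R)\At_3(I-R').
\]
Let $\eta=\|X-M\|_q\le4\eps+6\nu^{1/q}\rho$. Comparing $R'$ with $VV^\top$ gives $\|X(I-R')\|_q\le\eta$, and so $\|M(I-R')\|_q\le2\eta$. Expand $B_+-A$ as in (\ref{eqn:expand}), and note that $(I-R)M=(U-RU)U^\top M$. By Lemma~\ref{lem:spread}(b) and Theorem~\ref{thm:probe}, w.h.p.
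\begin{align*}
\row_q\big((I-R)N(I-R')\big)&\le\eps,\\
\row_q\big((I-R)M(I-R')\big)&\le4\nu^{1/2-1/q}\eta\le16\eps+24\sqrt\nu\rho,\\
\row_q\big(RG_3(I-R')\big)&\le\nu^{1/2-1/q}\|R^{1/2}G_3\|_q\le\sqrt\nu\rho,\\
\row_q(G_3R')&\le\sqrt\nu\rho .
\end{align*}
The columns of $B_+-A$ are treated symmetrically. Since $p_0\ge C\nu\ell^2$,
\[
w_q(A-B_+)\le34\eps+52\sqrt\nu\Lambda\,w_q(A-B)\le34\eps+\tfrac12w_q(A-B).
\]
By (\ref{eqn:start}), $J$ rounds starting from $B_0$ produce a guess with $w_q(A-B)\le69\eps$. Let $\Ah$ be a fit at this guess. Theorem~\ref{thm:fit} gives $\|\Ah-A\|_q\le(3+414\gamma\Lambda)\eps$, and $\Lambda\le C\sqrt{\log^3(n)/p}$.

For $q<2$, run the $J$ rounds with both exponents equal to $2$. This gives $w_2(A-B)\le69\|N\|_F\le69\|N\|_q$. The final fit uses the given $q$ and $t=2$, for which $\gamma=\sqrt\nu\,r^{1/q-1/2}$. In both cases $t\ge2$, so all the programs are convex. A union bound gives the stated probability. \qed

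\subsection{Proof of Theorem~\ref{thm:large}}
Now $t=q<2$ and $\gamma=\sqrt\nu$. The update rests on an interpolation inequality.

\begin{lemma}\label{lem:interp}
For $1\le q<2$, every matrix $H$ and every $\theta>0$,
\[
w_q(H)\le\theta\,\phi_q(H)+8\,\theta^{1-2/q}\|H\|_q .
\]
\end{lemma}
\begin{proof}
Let $H=D_aZ_1+Z_2D_b$ attain $\phi_q(H)$, and put $z_{ij}=\max(a_i,b_j)$. Entries with $z_{ij}=0$ vanish, and we omit them. Let $H_u$ be the submatrix on the rows with $a_i\le u$ and the columns with $b_j\le u$. Then $\|H_u\|\le2u$, so $\sigma_k(H_u)\le\min(\sigma_k(H),2u)$. Hence
\begin{align*}
\sum_{i,j}H_{ij}^2z_{ij}^{q-2}&=(2-q)\int_0^\infty u^{q-3}\|H_u\|_F^2\,du\\
&\le(2-q)\sum_k\int_0^\infty u^{q-3}\min(\sigma_k(H),2u)^2\,du=\frac{2^{3-q}}{q}\|H\|_q^q\le4\|H\|_q^q .
\end{align*}
Let $x_i$ and $y_j$ be the row and column sums of the array $H_{ij}^2z_{ij}^{q-2}$, and set
\[
a'_i=\max\big(\theta a_i,\,\theta^{1-2/q}x_i^{1/q}\big),\qquad b'_j=\max\big(\theta b_j,\,\theta^{1-2/q}y_j^{1/q}\big).
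\]
Then $\max(a'_i,b'_j)^2\ge(\theta z_{ij})^{2-q}\max(a'_i,b'_j)^q\ge z_{ij}^{2-q}\max(x_i,y_j)$, which shows that $(a',b')$ dominates $H$. Moreover, $\|a'\|_q\le\theta\|a\|_q+4\theta^{1-2/q}\|H\|_q$, and similarly for $b'$.
\end{proof}

Take $\theta=1/(16\Lambda)\le1$. The hypothesis gives $p_0\ge C\nu^{q/2}\ell^2$, and therefore
\begin{equation}\label{eqn:theta}
\theta^{-2/q}\sqrt\nu\le1/24 .
\end{equation}
Given $B$, compute a fit $X$ at $B$, with first probe $\At_1$. Let $B_+$ minimize
\[
f(Z)=2\theta\,\phi_q(\At_1-Z)+8\theta^{1-2/q}\|X-Z\|_q .
\]
By Lemma~\ref{lem:interp} and (\ref{eqn:quasi}), $w_q(A-B_+)\le f(A)+f(B_+)\le2f(A)$. Since $\rho=w_q(A-B)/(16\theta)$, Theorems~\ref{thm:probe} and~\ref{thm:fit} and (\ref{eqn:theta}) give w.h.p.
\[
w_q(A-B_+)\le4\theta\rho+16\theta^{1-2/q}(3\eps+6\sqrt\nu\rho)\le\tfrac12w_q(A-B)+48\theta^{1-2/q}\eps .
\]
By (\ref{eqn:start}), after $J$ rounds $w_q(A-B)\le97\theta^{1-2/q}\eps$. At this guess, $\sqrt\nu\rho\le\frac{97}{16}\theta^{-2/q}\sqrt\nu\,\eps\le\eps/3$. By Theorem~\ref{thm:fit}, a final fit has error at most $5\eps$. \qed

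\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We return to $m\times n$ matrices and run the estimator on a random $A$, independent of $\Omega$.

\subsubsection{The Random Instance}
Let $h=\lceil2/\nu\rceil\le3/\nu$ and $d=hr$. Since $\mu_0\ge3$, we have $d\le m$. Split the first $d$ rows into $r$ blocks of size $h$, and let the columns of $U$ be the normalized indicators of these blocks. Define $V$ in the same way from $r$ disjoint blocks of size $\lfloor n/r\rfloor$. The squared row norms of $U$ and $V$ are at most $\nu/2$ and $2r/n$, strictly below the limits that define $\A$.

We use unit vectors $x_1,\dots,x_k\in\R^s$, chosen as follows.
\begin{compactitem}
\item If $q\ge2$, then $k=s=d$ and the $x_j$ are the standard basis.
\item If $q<2$, then $k=\min(r,\lfloor1/p\rfloor)$, $s=\lceil C\ell\rceil$, and the $x_j$ are independent and uniform on $\{\pm s^{-1/2}\}^s$.
\end{compactitem}
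Let $g_1,\dots,g_d$ be standard Gaussian vectors in $\R^s$. Set $N_{ij}=\langle g_i,x_j\rangle$ for $i\le d$ and $j\le k$, and $N_{ij}=0$ elsewhere. Let $\Theta\in\R^{r\times k}$ have $\mathcal{N}(0,1/p)$ entries. All these random variables are independent. Define
\[
A=M+N,\qquad M=\sigma UV^\top+U\,[\,\Theta\ \ 0\,].
\]
As $\sigma\to\infty$, the top $r$ singular spaces of $A$ converge to those of $UV^\top$. We may thus fix $\sigma$ so large that $A\in\A$ with probability at least $0.99$. Since $M$ has rank at most $r$, we have $\|A-A_r\|_q\le\|N\|_q$. Let $\widehat\Theta$ consist of the first $k$ columns of $U^\top(\Ah-\sigma UV^\top)$. By hypothesis, with probability at least $0.49$,
\begin{equation}\label{eqn:reduce}
\|\widehat\Theta-\Theta\|_q\le\|\Ah-M\|_q\le(K+1)\|N\|_q .
\end{equation}

\subsubsection{Lower Bound for $\|\widehat\Theta-\Theta\|_q$}
Let $n_{lj}$ be the number of observed entries in block $l$ of column $j\le k$. With probability at least $0.97$, the following two statements hold.
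\begin{compactitem}
\item For every $i\le d$, the Gram matrix of $\{x_j: j\le k,\ (i,j)\in\Omega\}$ is at least $I/2$.
\item At least half of the $rk$ counts $n_{lj}$ are at most $100ph$.
\end{compactitem}
The second fails with probability at most $0.02$, by two applications of Markov's inequality. The first is trivial for $q\ge2$. For $q<2$ we have $kp\le1$, so a given row involves more than $\ell$ vectors with probability at most $1/\ell!$. For a fixed set of at most $\ell$ vectors, the bound on the Gram matrix fails with probability at most $2e^{-\ell}$ \citep[Theorem~5.39]{Vershynin12}. A union bound over the rows gives a failure probability below $0.01$.

Condition on $\Omega$ and the $x_j$, and assume both statements. The observed entries of $N$ in the $d\times k$ corner form a Gaussian vector with covariance at least $I/2$. They therefore have the law of $\xi+\zeta$, where $\xi$ has independent $\mathcal{N}(0,1/2)$ entries and $\zeta$ is an independent Gaussian vector. So the data can be generated from the values
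\[
\Theta_{lj}/\sqrt h+\xi_{ij}\qquad\big((i,j)\in\Omega,\ i\text{ in block }l,\ j\le k\big)
\]
and independent randomness. Given these values, the entries of $\Theta$ are independent Gaussians with variances $v_{lj}=1/(p+2n_{lj}/h)$. Let $\Delta$ be the centered Gaussian matrix with these variances. The inequality of \citet{Anderson55} states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Hence $\Pr(\|\widehat\Theta-\Theta\|_q\le u)\le\Pr(\|\Delta\|_q\le u)$ for all $u$.

All $v_{lj}$ are at most $1/p$, and at least half of them are at least $1/(201p)$. Let $\beta^2=\max(r,k)/p$. By Jensen's inequality, raising all variances to $1/p$ can only increase $\mathrm{E}\|\Delta\|$, so $\mathrm{E}\|\Delta\|\le2\beta$. By Markov's inequality and the lower tail of the $\chi^2$ distribution, with probability at least $0.98$,
\[
\|\Delta\|\le C\beta,\qquad\|\Delta\|_F^2\ge c\,rk/p=c\beta^2\min(r,k).
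\]
Then $\|\Delta\|_1\ge\|\Delta\|_F^2/\|\Delta\|\ge c\beta\min(r,k)$, and H\"older's inequality gives $\|\Delta\|_q\ge c\beta\min(r,k)^{1/q}$. Altogether, with probability at least $0.95$,
\begin{equation}\label{eqn:post}
\|\widehat\Theta-\Theta\|_q\ge c\sqrt{\max(r,k)/p}\ \min(r,k)^{1/q}.
\end{equation}

\subsubsection{Upper Bound for $\|N\|_q$}
If $q\ge2$, the nonzero part of $N$ is a standard $d\times d$ Gaussian matrix, so $\|N\|_q\le d^{1/q}\|N\|\le Cd^{1/2+1/q}$ with probability at least $0.99$. With positive probability, this holds together with (\ref{eqn:reduce}) and (\ref{eqn:post}). Therefore
\[
K+1\ge c\,(r/d)^{1/q}/\sqrt p\ge c\,\nu^{1/q}/\sqrt p .
\]
If $q<2$, then $N$ has rank at most $s$, and $\mathrm{E}\|N\|_F^2=dk$. So $\|N\|_q\le10s^{1/q-1/2}\sqrt{hrk}$ with probability at least $0.99$, and in the same way
\[
K+1\ge\frac{c\sqrt{r/p}\ k^{1/q}}{s^{1/q-1/2}\sqrt{hrk}}\ge c\sqrt{\frac{\nu}{p}}\left(\frac ks\right)^{1/q-1/2}.
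\]
Since $k\ge\frac12\min(r,1/p)$ and $s\le C\log n$, the theorem follows. \qed

\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, how many random entries are needed for a constant relative error in each Schatten norm. The required sampling rate is smallest at the Frobenius norm and grows on both sides of it. For $q>2$, the cause is a residual of high rank that produces an error of low rank. For $q<2$, it is a residual of low rank that produces an error of higher rank.

Three questions remain. For $q<2$ and $r>1/p$, we have not found the best factor $K$ at sampling rates between $\nu$ and $\nu^{q/2}$, where Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by $(rp)^{1/q-1/2}$. We do not know whether the guarantee of Theorem~\ref{thm:large} can be attained efficiently. Finally, it would be interesting to know whether nuclear norm regularization itself achieves a constant factor in the nuclear norm at the optimal sampling rate.

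\end{document}
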